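\documentclass[onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{objection}{Objection}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newenvironment{response}[1][Response]{\noindent\textbf{#1.} }{\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EX}{\operatorname*{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\begin{document}

\title{The Learnability of Quantum States at All Accuracies at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
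\maketitle

\begin{abstract}
Aaronson showed that any hypothesis fitting $O(n)$ random measurements of an $n$-qubit state predicts most other measurements. We determine, up to constant factors, which patterns of error such a hypothesis can have. If it fits $m$ measurements, and $Q(\eps)$ is its largest error outside the worst $\eps$ fraction of measurements, then $\int_0^1 Q(\eps)^2/\log(e/\eps)\,d\eps=O(n/m)$. Conversely, for subexponential $m$, this is the only restriction. Optimal forms of Aaronson's theorem follow, both at a fixed accuracy and in mean square. As an application, we show that $\Theta(rd\log d\log(2d/r))$ random Pauli observables are necessary and sufficient for a restricted isometry on the rank-$r$ states in dimension $d$, improving Liu's bound of $O(rd\log^6d)$.
\end{abstract}

\section{Introduction}\label{INTRO}

An experimenter has a source of copies of an unknown $n$-qubit state $\rho$. She picks $m$ measurements at random and estimates the probability with which each accepts. She is then handed a state $\sigma$ that reproduces those probabilities. She does not know how $\sigma$ was found, and it may have been chosen to mislead her. How wrong can it be about the measurements she did not try?

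Aaronson's learning theorem \cite{aar} gives a first answer. For any fixed accuracy, a number of measurements linear in $n$ forces $\sigma$ to reach that accuracy on most measurements, although a density matrix has about $4^n$ parameters. But a hypothesis can be wrong in many ways at once: badly on a few measurements, and slightly on many. Bounds at a fixed accuracy treat each size of error separately. In effect, they let the hypothesis spend all of its $n$ qubits on each size.

We show that the $n$ qubits can be spent only once. Errors of all sizes obey a single inequality, and we prove a matching converse. Applied to one size of error, the inequality gives the optimal number of measurements in Aaronson's theorem. Applied to all sizes together, it gives the optimal mean squared error, which cannot be deduced from the fat-shattering dimension.

The second consequence has an application to tomography by compressed sensing. It determines, up to a constant factor and for every rank $r$, how many random Pauli measurements are needed to tell all states of rank $r$ apart.

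The tools are familiar: matrix multiplicative weights, a second sample, and Chernoff bounds. The gain comes from running multiplicative weights through all accuracies without restarting it, and from a generalization argument that preserves the resulting saving.

The rest of the introduction states the theorem, considers some objections, reviews earlier work, and describes the application.

\subsection{Statement of Result}\label{RESULT}

A \emph{measurement} is a $2^n\times2^n$ matrix $E$ with $0\preceq E\preceq I$. It accepts a state $\rho$ with probability $\Tr(E\rho)$. Let $\cD$ be any distribution over measurements, and let the training set $\cE=(E_1,\ldots,E_m)$ consist of independent draws from $\cD$. For two states $\rho,\sigma$, the error on $E$ is
\[
f(E)=f_{\rho,\sigma}(E):=|\Tr(E\sigma)-\Tr(E\rho)|.
\]
The pair is \emph{$\eta$-consistent} if $f(E_i)\le\eta$ for all $i$. Its \emph{error profile} is
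\[
Q_\cD(\eps):=\min\Big\{\gamma\ge0:\ \Pr_{E\sim\cD}[f(E)>\gamma]\le\eps\Big\}.
\]
Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The letter $K$ denotes a large universal constant, which can differ between statements. Throughout, $0<\delta\le1/2$, and an integral from $\eps_0$ to $1$ is zero if $\eps_0\ge1$.

Theorems 1.1 and 1.2 of \cite{aar} say that, with probability at least $1-\delta$, every $\sigma$ that is $\eta$-consistent with a given $\rho$ has $Q_\cD(\eps)\le\gamma$, provided that either
\begin{align}
\gamma\eps\ge7\eta\quad&\text{and}\quad m\ge\frac{K}{\gamma^2\eps^2}\left(\frac{n}{\gamma^2\eps^2}\log^2\frac1{\gamma\eps}+\log\frac1\delta\right),\qquad\text{or}\label{old1}\\
\gamma>\eta\quad&\text{and}\quad m\ge\frac K\eps\left(\frac n{(\gamma-\eta)^2}\log^2\frac n{(\gamma-\eta)\eps}+\log\frac1\delta\right).\label{old2}
\end{align}
Our main result controls the whole profile.

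\begin{theorem}\label{main}
Let $\eps_0=K\log(1/\delta)/m$. With probability at least $1-\delta$ over $\cE$, for every $\eta\ge0$, every $\eta$-consistent pair of $n$-qubit states satisfies
\[
\int_{\eps_0}^1\frac{\big(Q_\cD(\eps)-\eta\big)_+^2}{\log(e/\eps)}\,d\eps\ \le\ \frac{Kn}m .
\]
\end{theorem}

\begin{corollary}\label{cor}
With probability at least $1-\delta$, every $\eta$-consistent pair has the following properties.
\begin{enumerate}
\item[(i)] For $\gamma>\eta$ and $0<\eps<1$, we have $\Pr_{E\sim\cD}[f(E)>\gamma]\le\eps$ whenever
\[
m\ge\frac K\eps\left(\frac n{(\gamma-\eta)^2}\log\frac e\eps+\log\frac1\delta\right).
\]
\item[(ii)] If $m\ge n$, then
\[
\EX_{E\sim\cD}\big[(f(E)-\eta)_+^2\big]\le K\,\frac{n\log(em/n)+\log(1/\delta)}m .
\]
\end{enumerate}
\end{corollary}

Part (i) improves both (\ref{old1}) and (\ref{old2}). It is linear in $n$, quadratic in $1/(\gamma-\eta)$, and nearly linear in $1/\eps$.

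\subsection{Objections and Variations}\label{OBJ}

\begin{objection}
The weight $1/\log(e/\eps)$ looks like an artifact of the proof.
\end{objection}

\begin{response}
It is the correct weight. Up to constant factors, every profile permitted by Theorem \ref{main} occurs.

\begin{theorem}\label{converse}
There are constants $c,n_0>0$ such that the following holds. Let $n\ge n_0$, $1\le m\le2^{n/5}$ and $0\le\eta\le1/2$. Let $g:(0,1]\to[0,1/4]$ be any nonincreasing function with
\[
\int_0^1\frac{g(\eps)^2}{\log(e/\eps)}\,d\eps\le\frac{cn}m .
\]
Then there are $\cD$ and $\rho$ such that, with probability at least $3/5$ over $\cE$, some $\sigma$ is $\eta$-consistent with $\rho$ and has $Q_\cD(\eps)\ge\eta+g(\eps)$ for all $0<\eps\le1/2$ simultaneously.
\end{theorem}

Appendix \ref{LB} proves this, and deduces that both parts of Corollary \ref{cor} are optimal up to constant factors in the range $m\le2^{n/5}$.
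\end{response}

\begin{objection}
Could one not prove a bound at each accuracy, and then add the bounds up?
\end{objection}

\begin{response}
That loses a logarithm, even if each bound is optimal. For $\eta=0$, Corollary \ref{cor}(i) gives $Q_\cD(\eps)^2=O\big(\frac n{m\eps}\log\frac e\eps\big)$. Integrating this gives mean squared error $O\big(\frac nm\log^2\frac{em}n\big)$. In Appendix \ref{LB} we exhibit a class of functions whose fat-shattering dimension is $O(n/\gamma^2)$, as for quantum states, and for which the squared logarithm really occurs. So the proof has to use a further property of quantum states.
\end{response}

\begin{objection}
Online learning already gives an algorithm with no $\log(1/\eps)$ factor.
\end{objection}

\begin{response}
It does \cite{achkn,littlestone}, but that guarantee is for the output of one particular algorithm. Aaronson's theorem and ours are about \emph{every} consistent hypothesis. This is what one needs when an untrusted party supplies $\sigma$, as in the verification of quantum advice in \cite{aar}. It is also what one needs to show that a set of measurements separates all states in a family. Theorem \ref{converse} shows that the logarithm is the cost of the stronger guarantee.
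\end{response}

\begin{objection}
A realistic hypothesis will not fit every training measurement equally well.
\end{objection}

\begin{response}
Consistency can be dropped. Identify $\cE$ with its empirical distribution, and define $Q_\cE$ accordingly. Then the true and empirical profiles are close for every pair of states. Moreover, $n$ can be replaced by the amount of entropy that the states lack. Let $S$ be the von Neumann entropy, and put
\[
\Gamma(\sigma):=n\log2-S(\sigma),\qquad\nu:=1+\Gamma(\rho)+\Gamma(\sigma)\le3n .
\]

\begin{theorem}\label{two}
Let $0<\kappa\le1$ and $\eps_0=\frac K{\kappa^2m}\log\frac1{\kappa\delta}$. With probability at least $1-\delta$, for all states $\rho,\sigma$, and for both $(\cP,\cP')=(\cD,\cE)$ and $(\cP,\cP')=(\cE,\cD)$,
\[
\int_{\eps_0}^1\frac{\big(Q_\cP(\eps)-Q_{\cP'}(e^{-\kappa}\eps)\big)_+^2}{\log(e/(\kappa\eps))}\,d\eps\ \le\ \frac{K\nu}{\kappa^2m}.
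\]
\end{theorem}

Theorem \ref{main} follows by taking $\kappa=1$, since an $\eta$-consistent pair has $Q_\cE\le\eta$ everywhere.
\end{response}

\begin{objection}
The results cover only two-outcome measurements.
\end{objection}

\begin{response}
For measurements with $k$ outcomes, let $f(E)$ be the total variation distance between the outcome distributions on $\rho$ and $\sigma$. Then Theorem \ref{main} and Corollary \ref{cor}(i) hold with $k+\log(e/\eps)$ in place of $\log(e/\eps)$; see Section \ref{LQS}. The reduction in \cite{aar} multiplies the leading term of (\ref{old2}) by at least $k^3$, and improving on it was posed there as an open problem. We do not claim that linear dependence on $k$ is optimal.
\end{response}

\subsection{Related Work}\label{RELATED}

\textbf{Computational Learning Theory}

Aaronson obtained (\ref{old1}) and (\ref{old2}) from general theorems of Bartlett and Long \cite{bl} and Anthony and Bartlett \cite{ab} about the fat-shattering dimension. Diagonal states correspond to voting classifiers over a finite set. For those, Larsen and Schalburg \cite{ls} proved a tight margin bound, which is the closest classical counterpart of Corollary \ref{cor}(i). It concerns a single margin. Our use of a second sample is the method of Vapnik and Chervonenkis \cite{vc}. The coupon-collector argument behind the logarithm in Theorem \ref{converse} is standard for consistent learners; see \cite{ao}.

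\bigskip\noindent\textbf{Quantum Information Theory}

The fat-shattering bound in \cite{aar} comes from random access codes \cite{antv}. Cheng, Hsieh and Yeh \cite{chy} bounded the Rademacher complexity of states, which by the usual margin argument gives $O(n/((\gamma-\eta)^2\eps^2))$ measurements at constant confidence. That bound and (\ref{old2}) are the best we know of for arbitrary consistent states.

Tsuda, R\"atsch and Warmuth \cite{trw} analyzed matrix multiplicative weights with relative entropy as the potential. Aaronson, Chen, Hazan, Kale and Nayak \cite{achkn} obtained a mistake bound of $O(n/\gamma^2)$, which Gong and Aaronson \cite{ga} extended to $k$ outcomes. Lee, Raghavendra and Steurer \cite{lrs} used the same method to approximate a state, at a fixed accuracy, by a Gibbs state with few terms. Our update rule and its one-step analysis are taken from this line of work. Theorem \ref{nets} is a square-summable version of the approximation.

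\bigskip\noindent\textbf{Compressed Sensing}

Gross et al.\ \cite{glfbe} showed that $O(rd\log^2d)$ random Pauli expectations recover a rank-$r$ state in dimension $d$, if the state is fixed in advance. Liu \cite{liu} proved that $O(rd\log^6d)$ give a restricted isometry, and so work for all such states at once.

For $r$-sparse vectors and random rows of a Fourier or Hadamard matrix, Haviv and Regev \cite{hr} proved the bound $O(r\log^2r\log d)$, improving on Rudelson and Vershynin \cite{rv} and Bourgain \cite{bourgain}. From \cite{bourgain,hr} we take the idea of using a different approximation for each size of error. That convexity can give square-summable approximation errors is the theme of Talagrand's ellipsoid theorem \cite{talagrand}, and related ideas were applied to sampling in \cite{gmpt}. B\l asiok et al.\ \cite{bllmr} proved a lower bound of $\Omega(r\log r\log(d/r))$ for Hadamard matrices, over a wide range of $r$. Our Pauli lower bound adapts their second-moment argument to stabilizer codes.

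\subsection{Implications}\label{IMP}

Let $d=2^n$. A \emph{Pauli observable} is one of the $d^2$ tensor products of $n$ one-qubit Pauli or identity matrices. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms.

\begin{theorem}\label{pauli}
Let $1\le r\le d$, and let $W_1,\ldots,W_m$ be independent, uniformly random Pauli observables.
\begin{enumerate}
\item[(i)] For each $0<\kappa<1$ there is a constant $K_\kappa$ with the following property. If $m\ge K_\kappa\,rd\log d\log(2d/r)$, then with probability at least $1-1/d$, every matrix $X$ of rank at most $2r$ satisfies
\[
(1-\kappa)\|X\|_2\le\Big(\frac dm\sum_{i=1}^m|\Tr(W_iX)|^2\Big)^{1/2}\le(1+\kappa)\|X\|_2 .
\]
\item[(ii)] If $m\le\frac1{80}\,rd\log d\log(2d/r)$, then with probability $1-o(1)$ as $n\to\infty$, there are two orthogonal states of rank at most $r$ that give the same expectation to every $W_i$.
\end{enumerate}
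\end{theorem}

In particular, the number of random Pauli expectations needed to distinguish all pure states is $\Theta(2^nn^2)$. The property in (i) is called restricted isometry. It is the standard sufficient condition for recovering low-rank matrices by trace-norm minimization \cite{liu}.

\section{The Measurement Complexity at All Accuracies}\label{SC}

We prove Theorem \ref{two} in two steps. The first is a generalization theorem for function classes whose approximation errors are square-summable. The second shows that quantum states form such a class. The proofs of both steps are in Appendix \ref{PROOFS}.

\subsection{Learning Probabilistic Concepts}\label{PC}

Let $\cC$ be a class of functions from a sample space $\cS$ to $[0,1]$. For $f\in\cC$ and a distribution $\cP$ on $\cS$, define the profile $Q_\cP$ of $f$ as in Section \ref{RESULT}. It is nonincreasing, and for $y\ge0$ we have $Q_\cP(\eps)>y$ exactly when $\Pr_\cP[f>y]>\eps$. So if $U$ is uniform on $(0,1)$, then
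\begin{equation}\label{law}
Q_\cP(U)\text{ has the same distribution as }f(x)\text{ for }x\sim\cP .
\end{equation}

A covering number asks how well a set of given size approximates the worst function in $\cC$. But the worst function may be different for different sizes. We therefore fix the function first, and then sum over sizes.

\begin{definition}\label{budget}
Let $A\ge e$. A function $V:\cC\to[0,\infty)$ is an \emph{approximation budget with base $A$} if the following holds. For all $z_1,\ldots,z_M\in\cS$ there are nonempty sets $\cN_0,\ldots,\cN_M\subset\mathbb R^M$, with $|\cN_0|=1$ and $|\cN_t|\le(AM/t)^{2t}$ for $t\ge1$, such that every $f\in\cC$ satisfies
\[
\sum_{t=0}^Ma_t(f)^2\le V(f),\qquad\text{where}\quad a_t(f):=\min_{h\in\cN_t}\max_i|f(z_i)-h_i| .
\]
\end{definition}

\begin{theorem}\label{general}
Let $V$ be an approximation budget for $\cC$ with base $A$, and let $\cX$ consist of $m$ independent samples from $\cD$. Let $0<\kappa\le1$ and $\eps_0=\frac K{\kappa^2m}\log\frac1{\kappa\delta}$. With probability at least $1-\delta$, for all $f\in\cC$ and both $(\cP,\cP')=(\cD,\cX)$ and $(\cP,\cP')=(\cX,\cD)$,\footnote{We assume that the relevant events are measurable. This holds for quantum states: the functions and their approximations depend continuously on the measurements, and a countable dense set of states suffices.}
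\[
\int_{\eps_0}^1\frac{\big(Q_\cP(\eps)-Q_{\cP'}(e^{-\kappa}\eps)\big)_+^2}{\log(A/(\kappa\eps))}\,d\eps\ \le\ \frac{K\,V(f)}{\kappa^2m}.
\]
\end{theorem}

The idea, for constant $\kappa$ and $A$, is as follows. A set containing $\eps m$ points of a double sample is split evenly between the two halves, except with probability $e^{-\Omega(\eps m)}$. This pays for a union bound over $\cN_t$ with $t\approx\eps m/\log(e/\eps)$. So near $\eps$, the profiles on the two halves differ by at most $2a_t(f)$. Changing variables from $\eps$ to $t$ turns the integral into the sum in Definition \ref{budget}.

\subsection{Learning Quantum States}\label{LQS}

For a Hermitian matrix $H$, let $G(H):=e^H/\Tr(e^H)$. Given measurements $E_1,\ldots,E_M$ and an integer $t\ge0$, define
\[
\mathcal G_t:=\Big\{G\Big(2^{-j}\sum_{i=1}^Mc_iE_i\Big):\ j\in\{0,\ldots,t\},\ c\in\mathbb Z^M,\ \sum_i|c_i|\le t\Big\}.
\]
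Splitting $c$ into positive and negative parts shows that, for $1\le t\le M$,
\begin{equation}\label{count}
|\mathcal G_t|\le(t+1)\binom{2M+t}t\le2^t\left(\frac{3eM}t\right)^t\le\left(\frac{17M}t\right)^t .
\end{equation}

\begin{theorem}\label{nets}
For all measurements $E_1,\ldots,E_M$ and every state $\sigma$,
\[
\sum_{t=0}^\infty\ \min_{\tau\in\mathcal G_t}\ \max_i|\Tr(E_i\sigma)-\Tr(E_i\tau)|^2\ \le\ 2+10\,\Gamma(\sigma).
\]
\end{theorem}

The usual mistake bound says that the $t$-th term is $O(n/t)$. By itself, that would not even make the series converge.

Now let $\cC$ consist of the functions $f_{\rho,\sigma}$, indexed by pairs of states. Let $\cN_t$ consist of the vectors $(f_{\tau,\tau'}(E_i))_{i\le M}$ with $\tau,\tau'\in\mathcal G_t$. By (\ref{count}), $|\cN_t|\le(17M/t)^{2t}$. The error in approximating $f_{\rho,\sigma}$ is at most the sum of the errors in approximating $\rho$ and $\sigma$. So Theorem \ref{nets} gives
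\[
\sum_ta_t(f_{\rho,\sigma})^2\le2\big(2+10\,\Gamma(\rho)\big)+2\big(2+10\,\Gamma(\sigma)\big)\le20\nu .
\]
Thus $20\nu$ is an approximation budget with base $17$. Since $\log(17/x)\le3\log(e/x)$ for $0<x\le1$, Theorem \ref{general} yields Theorem \ref{two}, and hence Theorem \ref{main}.

For $k$ outcomes, replace each measurement by the $2^k$ two-outcome measurements that ask whether the outcome lies in a given subset. Total variation distance is the largest error on these. The same argument then gives the budget $20\nu$ with base $17\cdot2^k$, which proves the claim in Section \ref{OBJ}.

\section{Application to Compressed Sensing}\label{CS}

Write $\|f\|_\cP:=(\EX_\cP f^2)^{1/2}$. Theorem \ref{two} lets us compare true and empirical mean squares.

\begin{corollary}\label{square}
On the event of Theorem \ref{two}, for all $\rho,\sigma$, all $0<\eps_1\le1$, and both choices of $(\cP,\cP')$,
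\[
\|f\|_\cP\le e^{\kappa/2}\|f\|_{\cP'}+\left(\eps_0+\eps_1+\frac{K\nu}{\kappa^2m}\log\frac e{\kappa\eps_1}\right)^{1/2}.
\]
\end{corollary}

A matrix of trace norm one can be stored in a state with one extra qubit, whose nonzero eigenvalues are the singular values of the matrix. Applying Corollary \ref{square} to that state gives a general restricted isometry theorem.

\begin{theorem}\label{rip}
Let $W$ be a random complex $d\times d$ matrix of operator norm at most $1$, and let $W_1,\ldots,W_m$ be independent copies of it. Let $L\ge1$, $1\le r\le d$ and $0<\kappa\le1$, and suppose that
\[
m\ge\frac{K\,rL}{\kappa^4}\left(\log\frac{2d}r\,\log\frac{2rL}\kappa+\log\frac1\delta\right).
\]
Then with probability at least $1-\delta$, every nonzero $X$ of rank at most $r$ with $\EX|\Tr(WX)|^2\ge\|X\|_2^2/L$ satisfies
\[
1-2\kappa\ \le\ \left(\frac{\frac1m\sum_i|\Tr(W_iX)|^2}{\EX|\Tr(WX)|^2}\right)^{1/2}\le\ 1+2\kappa .
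\]
\end{theorem}

A random Pauli observable has $\EX|\Tr(WX)|^2=\|X\|_2^2/d$ for all $X$. So Theorem \ref{pauli}(i) follows on taking $L=d$, $\delta=1/d$, rank $\min\{2r,d\}$, and $\kappa/2$ in place of $\kappa$. Part (ii) is proved in Appendix \ref{OPT}.

The theorem also applies to vectors. Let $X$ be diagonal, and let $W$ carry on its diagonal a random row of a Fourier or Hadamard matrix, scaled to have entries of modulus one. (Pad with zeros if the dimension is not a power of two.) Then $L=1$. So at constant distortion and confidence, $O(r\log(2r)\log(2d/r))$ random rows give a restricted isometry on $r$-sparse vectors. This saves a logarithm over \cite{hr} and matches the lower bound of \cite{bllmr}. These comparisons are for constant $\kappa$; the bounds of \cite{hr,liu} depend more mildly on $\kappa$ than ours.

\section{Open Problems}\label{OPEN}

Can $\kappa^{-4}$ be replaced by $\kappa^{-2}$ in Theorem \ref{rip}, with no further logarithms? Our comparison of profiles pays for $\kappa$ twice, once in the union bound and once in the approximation error.

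Theorem \ref{converse} assumes $m\le2^{n/5}$. Which profiles are possible as $m$ approaches $4^n$? For measurements with $k$ outcomes, what is the correct weight in Theorem \ref{main}?

Finally, Theorem \ref{pauli}(ii) concerns random Pauli observables. How many fewer suffice for a restricted isometry if they are chosen with care?

\section{Appendix: Optimality of the Pauli Bound}\label{OPT}

We show that too small a sample misses an entire stabilizer group.

\medskip
\begin{proof}[Proof of Theorem \ref{pauli}(ii)]
Identify the Pauli observables with $\mathbb F_2^{2n}$, so that commuting means being orthogonal under the symplectic form. Put $t:=\max\{1,n-\lfloor\log_2r\rfloor\}$. Then $r/2\le2^{n-t}\le r$ and $t\ge\frac12\log_2(2d/r)$. By monotonicity in $m$, it is enough to treat $m=\lfloor nt2^{2n-t}/20\rfloor$.

Let $Z$ be a $t$-dimensional isotropic subspace. Its observables commute, and have $2^t\ge2$ joint eigenspaces, each of dimension $2^{n-t}$. The projectors onto these are linear combinations of the observables in $Z$. So the maximally mixed states on two of the eigenspaces are orthogonal, have rank at most $r$, and agree on every Pauli observable outside $Z\setminus\{0\}$. It remains to find a $Z$ such that the sample misses $Z\setminus\{0\}$.

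Draw a Poisson number of samples with mean $2m$. This number is at least $m$ with probability $1-o(1)$, so it suffices to find $Z$ for this sample. Each vector is now missed independently with probability $e^{-\mu}$, where $\mu=2m/4^n\le nt2^{-t}/10$. Let $Y$ count the suitable subspaces. Then
\begin{equation}\label{ratio}
\frac{\EX Y^2}{(\EX Y)^2}=\sum_{j=0}^t\Pr[\dim(Z\cap Z')=j]\;e^{\mu(2^j-1)},
\end{equation}
where $Z,Z'$ are independent and uniform among the $t$-dimensional isotropic subspaces.

There are $\prod_{i=0}^{j-1}(2^{2n-i}-2^i)$ ordered $j$-tuples of independent, pairwise orthogonal vectors. The symplectic group acts transitively on them. So a given $j$-dimensional isotropic subspace lies in $Z'$ with probability
\[
\prod_{i=0}^{j-1}\frac{2^t-2^i}{2^{2n-i}-2^i}\le2^{j(t-2n)+j(j-1)/2}.
\]
Since $Z$ has at most $4\cdot2^{j(t-j)}$ subspaces of dimension $j$,
\[
\Pr[\dim(Z\cap Z')=j]\le4\cdot2^{-2j(n-t)-j(j+1)/2}\le4\cdot2^{-j(n-t+j)/2}.
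\]

If $j=0$ or $t-j>n/2$, then $\mu(2^j-1)\le n^22^{-n/2}$. These terms contribute at most $1+o(1)$ to (\ref{ratio}). For every other $j$, the probability is at most $4\cdot2^{-jn/4}$, while $\mu2^j\le nj/10$ because $t2^{-t}\le j2^{-j}$. These terms contribute at most $4\sum_{j\ge1}(2^{-1/4}e^{1/10})^{nj}=o(1)$. By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$, uniformly in $r$.
\end{proof}

\section{Appendix: Lower Bounds}\label{LB}

To prove Theorem \ref{converse}, we need states whose acceptance probabilities can be prescribed exactly. The next lemma is a form of a known property of random polytopes \cite{lprt}. We include a proof.

\begin{lemma}\label{code}
Let $n$ be sufficiently large and $M\le2^{n/4}$. There are projectors $P_1,\ldots,P_M$ on $n-1$ qubits with the following property. For every $\theta\in[-\frac14,\frac14]^M$ with $\sum_x\theta_x^2\le n/16$, some state $\tau_\theta$ satisfies $\Tr(P_x\tau_\theta)=\frac12+\theta_x$ for all $x$.
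\end{lemma}

\begin{proof}
Fix such a $\theta$, and let $u=2\theta$. For $w\ne0$, consider the halfspace $H=\{z\in\{\pm1\}^M:\langle w,z-u\rangle\ge0\}$. Let $\pi_u$ be the product distribution on the cube with mean $u$, so that $\pi_0$ is uniform.

Under $\pi_u$, the fourth moment of $z_x-u_x$ is $(1+3u_x^2)/(1-u_x^2)\le3$ times its squared variance. Hence $Y=\langle w,z-u\rangle$ has mean zero and $\EX Y^4\le3(\EX Y^2)^2$. H\"older's inequality gives $\EX|Y|\ge(\EX Y^2/3)^{1/2}$, while Cauchy--Schwarz gives $\EX|Y|=2\EX Y_+\le2(\pi_u(H)\EX Y^2)^{1/2}$. So $\pi_u(H)\ge1/12$. Applying Cauchy--Schwarz to the density of $\pi_u$ with respect to $\pi_0$,
\[
\frac1{144}\le\pi_u(H)^2\le\pi_0(H)\prod_x(1+u_x^2)\le\pi_0(H)\,e^{n/4}.
\]

Now draw $N=2^{n-1}$ uniform points $z^{(1)},\ldots,z^{(N)}$ from the cube. Halfspaces have VC dimension at most $M+1$, so by Sauer's lemma they cut out at most $(2^M+1)^{M+1}\le2^{4M^2}$ subsets of the cube. The probability that the points miss some halfspace of measure at least $e^{-n/4}/144$ is at most $2^{4M^2}\exp(-Ne^{-n/4}/144)$. This is below $1$ for large $n$, since $2e^{-1/4}>\sqrt2$.

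Fix points that meet all such halfspaces. No admissible $u$ can be strictly separated from them, so every such $u$ is a convex combination $\sum_l\lambda_lz^{(l)}$. Let $P_x$ project onto the basis states $|l\rangle$ with $z_x^{(l)}=1$, and take $\tau_\theta=\sum_l\lambda_l|l\rangle\langle l|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
We construct a distribution on a set of indices $x$. To each index we assign the measurement
\[
E_x=(\tfrac12-\eta)\,|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes P_x .
\]
Take $\rho=|0\rangle\langle0|\otimes I/2^{n-1}$ and $\sigma=|1\rangle\langle1|\otimes\tau_\theta$, with $\theta\ge0$. The error on $E_x$ is then $\eta+\theta_x$. The pair is $\eta$-consistent if $\theta$ vanishes on the sampled indices.

\emph{The distribution.} Let $J=24+\lceil\log_2m\rceil$. For $24\le j\le J$, put
\[
p_j=\min\Big\{\frac j{16m},\,2^{1-j}\Big\},\qquad B_j=\lceil2^{1-j}/p_j\rceil .
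\]
Then $2^{1-j}\le B_jp_j\le2^{2-j}$, $B_j\le1+32m2^{-j}/j$, and $B_J=1$. Group $j$ consists of $B_j\lceil2^{j/2}\rceil$ indices, each of probability $p_j$. The groups have total probability at most $\sum_{j\ge24}2^{3-j/2}<1/4$. Divide the remaining probability equally among $4m$ \emph{base} indices. There are $O(m)$ indices in all, which is at most $2^{n/4}$ for large $n$.

\emph{Unsampled indices.} An index in group $j$ is unsampled with probability at least $e^{-2mp_j}\ge2^{-j/4}$. So the number of unsampled indices in the group has mean at least $B_j2^{j/4}$. Its variance is at most its mean, because $(1-2p_j)^m\le(1-p_j)^{2m}$. By Chebyshev's inequality, it is below $B_j$ with probability at most $4\cdot2^{-j/4}$. These probabilities sum to less than $2/5$. So with probability at least $3/5$, every group $j$ has at least $B_j$ unsampled indices. There are always $3m$ unsampled base indices, and they have total probability at least $9/16$.

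\emph{The hypothesis.} Set $\theta_x=g(2^{-24})$ on $3m$ unsampled base indices. For $24\le j<J$, set $\theta_x=g(2^{-j-1})$ on $B_j$ unsampled indices of group $j$. Set $\theta_x=1/4$ on one unsampled index of group $J$, and $\theta_x=0$ elsewhere.

For every $\eps\le1/2$, a set of probability greater than $\eps$ now has $\theta_x\ge g(\eps)$. For $\eps>2^{-24}$ use the base indices, for $2^{-j-1}<\eps\le2^{-j}$ with $24\le j<J$ use group $j$, and for $\eps\le2^{-J}$ use group $J$. Hence $Q_\cD(\eps)\ge\eta+g(\eps)$.

It remains to check that Lemma \ref{code} applies. Since $g$ is nonincreasing,
\[
\frac{2^{-j-2}g(2^{-j-1})^2}{j+3}\le\int_{2^{-j-2}}^{2^{-j-1}}\frac{g(\eps)^2}{\log(e/\eps)}\,d\eps .
\]
Using this for $23\le j<J$, we get
\[
\sum_x\theta_x^2\le3m\,g(2^{-24})^2+\sum_{j=24}^{J-1}\frac{32m2^{-j}}j\,g(2^{-j-1})^2+\frac{J-23}{16}\le Kcn+\frac{n/5+2}{16}.
\]
This is at most $n/16$ when $c$ is small and $n$ is large.
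\end{proof}

\textbf{Optimality of Corollary \ref{cor}.} Assume $n\ge n_0$ and $m\le2^{n/5}$. For part (i), let $\eta<\gamma\le1/8$ and $\eps\le1/4$. Take $g=2(\gamma-\eta)$ on $(0,\eps]$, and $g=0$ elsewhere. Its integral in Theorem \ref{converse} is at most $4(\gamma-\eta)^2\eps/\log(e/\eps)$. So the conclusion of (i) fails with probability at least $3/5$ unless
\[
m>\frac{cn\log(e/\eps)}{4\eps(\gamma-\eta)^2}.
\]

For part (ii), let $m\ge n$ and $\eps=c'\frac nm\log\frac{em}n$, with $c'=\min\{c,1/2\}$. Then $\eps\le1/2$ and $\eps\le\sqrt{n/m}$, so $\eps/\log(e/\eps)\le2c'n/m$. We may therefore take $g=1/4$ on $(0,\eps]$ and $g=0$ elsewhere. This gives $\EX(f-\eta)_+^2\ge\eps/16$.

One qubit accounts for the terms in $\log(1/\delta)$. Let $\cD$ choose $E=|1\rangle\langle1|$ with probability $p\le1/2$, and $E=0$ otherwise. With probability at least $e^{-2pm}$, the states $|0\rangle$ and $|1\rangle$ are $0$-consistent. Yet their error is $1$ on a set of probability $p$. Take $p=2\eps$ for (i), and $p=\min\{1/2,\log(1/\delta)/(4m)\}$ for (ii).

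\medskip
\textbf{Fat-shattering dimension is not enough.} Consider all $[0,1]$-valued functions that, for every $\gamma>0$, exceed $\gamma$ at no more than $Kn/\gamma^2$ points. This class has $\gamma$-fat-shattering dimension at most $Kn/\gamma^2$, since some member must be at least $2\gamma$ on the whole of a shattered set. Construct $\theta$ as above, using
\[
g(\eps)=\min\Big\{\frac14,\ \sqrt{\frac{n\log(e/\eps)}{m\eps}}\Big\}.
\]
The groups numbered $j$ and higher contain at most $n+64m2^{-j}/j$ nonzero entries, and the entries in group $j$ have square $O(nj2^j/m)$. The $3m$ nonzero base entries have square $O(n/m)$. So $\theta$ belongs to the class for a suitable $K$. It vanishes on the sample, and so is consistent with the zero function. But for large $m/n$, its mean square is at least $\int_0^{1/2}g^2=\Omega(\frac nm\log^2\frac mn)$.

\section{Appendix: Proofs}\label{PROOFS}

\begin{proof}[Proof of Theorem \ref{general}]
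Put $\alpha=\kappa/2$, $c=10^{-4}$, and $b_0=K_1\kappa^{-2}\log(1/(\kappa\delta))$, where $K_1$ is a large constant. We prove the theorem with lower limit $2b_0/m$ and right-hand side $24V(f)/(c\kappa^2m)$. We may assume $2b_0\le m$. For real $0<b\le2m$, define
\[
\Lambda(b):=\log\frac{2Am}{\kappa b}\ge1,\qquad T(b):=\left\lfloor\frac{c\kappa^2b}{\Lambda(b)}\right\rfloor .
\]
The function $T$ is nondecreasing. Let $\cX'$ be a second, independent sample of size $m$.

\medskip\emph{Step 1: the two samples, for all functions.} Generate $\cX$ and $\cX'$ by drawing $z_1,\ldots,z_{2m}$ from $\cD$, and tossing a fair coin for each $i\le m$ to decide which of $z_i,z_{m+i}$ goes to $\cX$. The other goes to $\cX'$. Condition on the $z_i$, and fix the sets $\cN_t$ of Definition \ref{budget} with $M=2m$. They do not depend on the coins.

We claim that with probability at least $1-\delta/2$, for all $f\in\cC$, all $u\in[b_0/m,1]$ and all $t\le T(um)$,
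\begin{equation}\label{step1}
Q_{\cX'}(u)\le Q_\cX(e^{-\alpha}u)+2a_t(f)\qquad\text{and}\qquad Q_\cX(u)\le Q_{\cX'}(e^{-\alpha}u)+2a_t(f).
\end{equation}

Call a set $B\subseteq\{1,\ldots,2m\}$ \emph{balanced} if the numbers of its indices sent to $\cX$ and to $\cX'$ are within a factor $e^\alpha$ of each other. If $|B|=b$, their difference is a sum of at most $b$ independent signs. If $B$ is unbalanced, the difference exceeds $b\tanh(\alpha/2)\ge\kappa b/5$ in absolute value. By Hoeffding's inequality, this has probability at most $2e^{-\kappa^2b/50}$.

Next we count the sets to which this will be applied. Let $t^*=c\kappa^2b/\Lambda(b)$. Since $\log(1/\kappa)\le\Lambda(b)$,
\[
\log\frac{2Am}{t^*}=\Lambda(b)+\log\Lambda(b)+\log\frac1\kappa+\log\frac1c\le\Big(3+\log\frac1c\Big)\Lambda(b).
\]
The function $t\log(2Am/t)$ increases on $(0,2m]$, and $T(b)+1\le e^{c\kappa^2b}$. Therefore
\[
\sum_{t\le T(b)}|\cN_t|\le\exp\Big(c\big(7+2\log\tfrac1c\big)\kappa^2b\Big)\le e^{\kappa^2b/100}.
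\]
The level sets $\{i:h_i>y\}$ of a vector $h$ are nested, so at most one has size $b$. Consider the event that, for every integer $b\in[b_0,2m]$, every $t\le T(b)$ and every $h\in\cN_t$, any level set of $h$ of size $b$ is balanced. It fails with probability at most
\[
\sum_{b\ge b_0}2e^{-\kappa^2b/100}\le\frac{400}{\kappa^2}\,e^{-\kappa^2b_0/100}\le\frac\delta2,
\]
provided $K_1$ is large enough.

Suppose the event holds, and fix $f,u,t$ as in the claim. Let $a=a_t(f)$, and let $h\in\cN_t$ attain this distance. Put $y=Q_\cX(e^{-\alpha}u)$ and $B=\{i:h_i>y+a\}$. Every $i\in B$ has $f(z_i)>y$, so at most $e^{-\alpha}um$ indices of $B$ go to $\cX$.

It follows that at most $um$ indices of $B$ go to $\cX'$. This is trivial if $|B|\le um$. Otherwise $|B|\ge b_0$ and $t\le T(|B|)$, so $B$ is balanced. Every $i\notin B$ has $f(z_i)\le y+2a$, and hence $Q_{\cX'}(u)\le y+2a$. The other half of (\ref{step1}) is symmetric.

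\medskip\emph{Step 2: the second sample, for one function.} Fix $f$. We claim that with probability at least $1/2$ over $\cX'$, for all $u\in[b_0/m,1]$,
\begin{equation}\label{step2}
Q_\cD(u)\le Q_{\cX'}(e^{-\alpha}u)\qquad\text{and}\qquad Q_{\cX'}(u)\le Q_\cD(e^{-\alpha}u).
\end{equation}
By (\ref{law}), we may take the values of $f$ on $\cX'$ to be $Q_\cD(U_1),\ldots,Q_\cD(U_m)$, with the $U_i$ independent and uniform. Let $N(v)$ count the $i$ with $U_i\le v$. By the Chernoff bound, $|N(b/m)-b|\le\kappa b/10$ for all integers $b\in[b_0/4,m]$, except with probability at most $\sum_{b\ge b_0/4}2e^{-\kappa^2b/300}\le1/2$.

Suppose these bounds hold, and let $v\in[b_0/(2m),1]$. Rounding $vm$ up or down changes it by at most $1\le\kappa vm/10$. Hence
\[
e^{-\alpha}vm<(1-\kappa/10)^2vm\le N(v)\le(1+\kappa/10)^2vm\le e^\alpha vm .
\]
At least $N(u)>e^{-\alpha}um$ of the values are at least $Q_\cD(u)$, which gives the first half of (\ref{step2}). At most $N(e^{-\alpha}u)\le um$ of them exceed $Q_\cD(e^{-\alpha}u)$, which gives the second. Here we used $e^{-\alpha}\ge1/2$.

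\medskip\emph{Step 3: integration.} Suppose that (\ref{step1}) and (\ref{step2}) both hold for $f$. For $2b_0/m\le\eps\le1$, let
\[
\phi(\eps):=\frac{c\kappa^2\eps m}{2\log(4A/(\kappa\eps))},\qquad t:=\lfloor\phi(\eps)\rfloor=T(\eps m/2).
\]
Since $e^{-\alpha}\eps\ge\eps/2$, we obtain
\begin{align*}
Q_\cD(\eps)&\le Q_{\cX'}(e^{-\alpha}\eps)\le Q_\cX(e^{-\kappa}\eps)+2a_t(f),\\
Q_\cX(\eps)&\le Q_{\cX'}(e^{-\alpha}\eps)+2a_t(f)\le Q_\cD(e^{-\kappa}\eps)+2a_t(f).
\end{align*}
Also
\[
\phi'(\eps)\ge\frac{c\kappa^2m}{2\log(4A/(\kappa\eps))}\ge\frac{c\kappa^2m}{6\log(A/(\kappa\eps))}.
\]
So each of the two integrals in the theorem is at most
\[
\frac{24}{c\kappa^2m}\int_{2b_0/m}^1a_{\lfloor\phi(\eps)\rfloor}(f)^2\,\phi'(\eps)\,d\eps\ \le\ \frac{24}{c\kappa^2m}\sum_{t=0}^{2m}a_t(f)^2\ \le\ \frac{24\,V(f)}{c\kappa^2m}.
\]

Finally, call $\cX$ bad if some $f$ violates this bound. Given a bad $\cX$, fix such an $f$. Since $\cX'$ is independent of $\cX$, (\ref{step2}) holds for this $f$ with probability at least $1/2$. When it does, the event of Step 1 must fail. Hence $\frac12\Pr[\cX\text{ is bad}]\le\delta/2$.
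\end{proof}

\begin{proof}[Proof of Theorem \ref{nets}]
Start with $H=0$, and run phases $j=1,2,\ldots$ in order, never resetting $H$. In phase $j$, put $\lambda=2^{-j}$ and repeat the following update for as long as possible: find $F\in\{\pm E_1,\ldots,\pm E_M\}$ with
\[
\Tr(F\sigma)-\Tr(F\,G(H))>\lambda,
\]
and replace $H$ by $H+\lambda F$. Let $u_j$ be the number of updates in phase $j$.

The relative entropy of $\sigma$ with respect to $G(H)$ is
\[
\Phi(H)=\log\Tr(e^H)-\Tr(H\sigma)-S(\sigma).
\]
It is nonnegative, and $\Phi(0)=\Gamma(\sigma)$. The Golden--Thompson inequality states that $\Tr(e^{H+H'})\le\Tr(e^He^{H'})$ for Hermitian $H,H'$. It gives
\[
\log\Tr(e^{H+\lambda F})-\log\Tr(e^H)\le\log\Tr\big(G(H)e^{\lambda F}\big)\le\lambda\Tr(F\,G(H))+\frac{\lambda^2}8 .
\]
The last step is Hoeffding's lemma, applied to the outcome of measuring the observable $F$ in the state $G(H)$. That outcome lies in an interval of length one. So each update lowers $\Phi$ by at least $7\lambda^2/8$. Thus every phase ends, and all the phases together satisfy
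\begin{equation}\label{shared}
\sum_{j\ge1}4^{-j}u_j\le\frac87\,\Gamma(\sigma).
\end{equation}

At the end of phase $j$, the state $G(H)$ agrees with $\sigma$ to within $2^{-j}$ on every $E_i$. An update made in phase $l\le j$ added $2^{-j}\cdot2^{j-l}F$ to $H$. Hence this state belongs to $\mathcal G_t$ for every $t\ge t_j$, where
\[
t_j:=j+\sum_{l=1}^j2^{j-l}u_l .
\]
Put $t_0=0$. The $t_j$ are strictly increasing. For $t_{j-1}\le t<t_j$, the $t$-th term of the series in the theorem is at most $4^{-(j-1)}$; for $j=1$ this is trivial. By (\ref{shared}), the series is therefore at most
\[
4\sum_{j\ge1}4^{-j}t_j=4\sum_{j\ge1}j4^{-j}+4\sum_{l\ge1}2^{-l}u_l\sum_{j\ge l}2^{-j}=\frac{16}9+8\sum_{l\ge1}4^{-l}u_l\le2+10\,\Gamma(\sigma).
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Work on the event of Theorem \ref{main}, and call its constant $K_0$. For (i), the assumption on $m$ gives $\eps\ge2\eps_0$. Restricting the integral to $[\eps/2,\eps]$ and using monotonicity,
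\[
\big(Q_\cD(\eps)-\eta\big)_+^2\le\frac{2K_0n\log(2e/\eps)}{\eps m}\le(\gamma-\eta)^2 .
\]
So $Q_\cD(\eps)\le\gamma$, as required.

For (ii), by (\ref{law}) the expectation equals $\int_0^1(Q_\cD(\eps)-\eta)_+^2\,d\eps$. The range $\eps\le\max\{\eps_0,n/m\}$ contributes at most $\eps_0+n/m$. On the remaining range, $\log(e/\eps)\le\log(em/n)$, so it contributes at most $(K_0n/m)\log(em/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{square}]
Let $R(\eps)=(Q_\cP(\eps)-Q_{\cP'}(e^{-\kappa}\eps))_+\le1$. By (\ref{law}) and the triangle inequality in $L^2(0,1)$,
\[
\|f\|_\cP\le\Big(\int_0^1Q_{\cP'}(e^{-\kappa}\eps)^2\,d\eps\Big)^{1/2}+\Big(\int_0^1R(\eps)^2\,d\eps\Big)^{1/2}.
\]
The first integral is at most $e^\kappa\|f\|_{\cP'}^2$. In the second, the range $\eps\le\max\{\eps_0,\eps_1\}$ contributes at most $\eps_0+\eps_1$. By Theorem \ref{two}, the rest contributes at most $\frac{K\nu}{\kappa^2m}\log\frac e{\kappa\eps_1}$.
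\end{proof}

\begin{proof}[Proof of Theorem \ref{rip}]
To a matrix $W$ of operator norm at most $1$, associate the measurement on $n+1$ qubits
\[
E(W)=\frac12\begin{pmatrix}I&W^\dagger\\W&I\end{pmatrix}.
\]
Apply Theorem \ref{two} to the distributions of $E(W)$ and of $E(\mathrm iW)$, each with failure probability $\delta/2$. Call its constant $K_0$, and suppose both events hold.

Scale $X$ so that $\|X\|_1=1$, and let $\ell=\|X\|_2^{-2}$. Then $1\le\ell\le r$. Take a singular value decomposition $X=\sum_as_au_av_a^\dagger$, put $\psi_a=(u_a\oplus v_a)/\sqrt2$, and define
\[
\sigma=\sum_as_a\psi_a\psi_a^\dagger,\qquad\rho=\frac I{2d}.
\]
The $\psi_a$ are orthonormal, so $S(\sigma)\ge-\log\sum_as_a^2=\log\ell$. Hence $\nu\le\log(2ed/\ell)$. Also
\[
\Tr\big(E(W)(\sigma-\rho)\big)=\tfrac12\operatorname{Re}\Tr(WX).
\]
So $F(W):=|\Tr(WX)|$ satisfies $F(W)^2=4f(E(W))^2+4f(E(\mathrm iW))^2$.

Let $\cD$ and $\cE$ now denote the true and empirical distributions of $W$. Corollary \ref{square} and the triangle inequality in $\mathbb R^2$ give, for both choices of $(\cP,\cP')$,
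\[
\|F\|_\cP\le e^{\kappa/2}\|F\|_{\cP'}+\sqrt8\,\beta,\qquad
\beta^2=\frac{K_0}{\kappa^2m}\log\frac2{\kappa\delta}+\eps_1+\frac{K_0}{\kappa^2m}\log\frac{2ed}\ell\,\log\frac e{\kappa\eps_1}.
\]
Choose $\eps_1=\kappa^2/(24rL)$. The function $x\log(2ed/x)$ increases on $[1,d]$, so $\ell\log(2ed/\ell)\le3r\log(2d/r)$. Moreover $\log(e/(\kappa\eps_1))\le7\log(2rL/\kappa)$. The assumption on $m$ therefore makes each of the three terms of $\beta^2$ at most $\kappa^2/(24\ell L)$.

By hypothesis $\|F\|_\cD^2\ge1/(\ell L)$, so $\sqrt8\,\beta\le\kappa\|F\|_\cD$. We conclude that
\[
1-2\kappa\le e^{-\kappa/2}(1-\kappa)\le\frac{\|F\|_\cE}{\|F\|_\cD}\le e^{\kappa/2}+\kappa\le1+2\kappa .
\]
\end{proof}

\end{document}
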